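\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newcommand{\pp}{\mathbb{P}}
\newcommand{\qq}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\e}{\varepsilon}
\newcommand{\as}{\alpha_{\rm s}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{On the number of solutions of satisfiable random $k$-SAT formulas\\
at and above the threshold, for large $k$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fix a sufficiently large $k$, and consider a random $k$-SAT formula with $n$
variables and clause density $\alpha$, conditioned to be satisfiable. We prove
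that its number of solutions is $e^{n\phi(\alpha)+o(n)}$ with high
probability, for a continuous non-random function $\phi$ and for every
$\alpha\ge0$. This includes the satisfiability threshold $\as$ and all larger
densities, where the conditioning event is exponentially unlikely. For
$\alpha\ge\as$ we also show that the solutions form $e^{o(n)}$ clusters, and
that every cluster has $e^{n\phi(\alpha)+o(n)}$ elements. As a consequence, when
clauses are added one at a time, the last satisfiable formula has
$e^{n\phi(\as)+o(n)}$ solutions.

The main step excludes the coexistence of two kinds of satisfiable formulas. It
couples one formula of each kind and analyzes the case of equality in the
interpolation method.
\end{abstract}

\section{Introduction and main results}

A random $k$-SAT formula $F(n,\alpha)$ with $n$ variables and about $\alpha n$
clauses is typically satisfiable below a critical density $\as$, and
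unsatisfiable above it. This was proved for large $k$ by Ding, Sly and Sun
\cite{DSS}, and recently for all $k$ by Carenini \cite{Car}; see also
\cite{OAI,Gam}. The next quantity of interest is the number $Z$ of solutions.
Abbe and Montanari \cite{AM} studied it through
\[
\psi_n(\alpha)=\frac1n\,\E\big[\log Z(F(n,\alpha))\,\big|\,Z(F(n,\alpha))\ge1\big].
\]
They proved that $\psi_n(\alpha)$ converges when the probability of
unsatisfiability decays fast enough, and that $(1/n)\log Z$ then concentrates,
except possibly at countably many densities. Their decay condition is now known
to hold for all $\alpha<\as$. The limit has been identified with the replica
symmetric prediction up to the Gibbs uniqueness threshold \cite{CCG} and, for
large $k$, up to the condensation threshold \cite{HLY}. For random regular
NAE-SAT with large $k$ it is known in the whole satisfiable phase \cite{SSZ}.

These results stop short of $\as$, although $\psi_n$ is defined at every
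density. They leave two questions open.

The first is how the solutions disappear. The picture from statistical physics
\cite{MZ,KMRSZ} is that, as clauses are added, $(1/n)\log Z$ follows its
limiting curve to the very end. Convergence at each $\alpha<\as$ does not imply
this. During the last $o(n)$ steps, the large clusters of solutions might die
and leave exponentially smaller ones behind.

The second is how many solutions a typical \emph{satisfiable} formula has when
$\alpha>\as$. Bayati, Gamarnik and Tetali \cite{BGT} proved that the
probability of satisfiability has an exponential rate. Coja-Oghlan, Krivelevich
and Vilenchik \cite{CKV} proved that, at sufficiently large density, a typical
satisfiable formula has one cluster, in which most variables are frozen. We know
of no earlier result on the convergence of $\psi_n(\alpha)$ for $k\ge3$ and
$\alpha\ge\as$.

We answer both questions for all sufficiently large $k$. There is a continuous
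function $\phi$ such that, for every $\alpha\ge0$ and $\e>0$,
\begin{equation}\label{eq:main}
\lim_{n\to\infty}\pp\big\{e^{n(\phi(\alpha)-\e)}\le Z(F(n,\alpha))\le
e^{n(\phi(\alpha)+\e)}\;\big|\;Z(F(n,\alpha))\ge1\big\}=1 .
\end{equation}
Moreover, the clause-by-clause process follows $\phi$ uniformly until it becomes
unsatisfiable. We do not obtain a formula for $\phi$, and small values of
$k\ge3$ remain open.

The difficulty lies in the lower bound. Interpolation controls monotone events
such as $\{Z\ge e^{ns}\}$, and so it finds the largest entropy that costs no
more than satisfiability itself. It does not exclude a second family of
satisfiable formulas, equally likely on the exponential scale but with far fewer
solutions. Sharp threshold theorems do not help, since above $\as$ the
conditioned measure is far from a product measure.

We first show that for $\alpha\ge\as$ there are subexponentially many clusters,
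and that the size of a cluster can be read from local statistics of any one of
its solutions. We then suppose that two different sizes occur, take one formula
of each kind, and join them by a few random clauses. Joining can only raise the
probability of satisfiability. Both kinds already have the optimal exponential
rate, so the interpolation inequality must be nearly an equality. By strict
convexity, the two formulas then have the same fraction of frozen variables,
even after further constraints are imposed. This forces their local statistics
to agree, which is a contradiction.

Several ingredients come from earlier work. The interpolation method is due to
Guerra and Toninelli \cite{GT} and Franz and Leone \cite{FL}. We use it for
hard constraints as in \cite{AM,BGT}, and deduce concavity from it in the spirit
of Salez \cite{Sal}. The first moment description of clusters, and the peeling
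of weakly supported variables, follow \cite{MMZ,ART,ACO}. Bounding frozen
variables through the shortened clauses that contain them is a step in the
recent proofs of the satisfiability conjecture \cite{Car,OAI}. Our perturbation
by a few random constraints is a form of stochastic stability \cite{AC}, and the
agreement between the two formulas is analogous to synchronization in
multi-species spin glasses \cite{Pan15}.

\section{Random $k$-SAT conditioned on satisfiability}

Throughout the paper $k\ge k_0$ is fixed, where $k_0$ is a sufficiently large
absolute constant. Logarithms are natural. We write $S(F)\subseteq\{-1,1\}^n$
for the set of solutions of a formula $F$, and $Z(F)=|S(F)|$.

\begin{definition}
Let $C_k(n)$ be the set of the $2^k\binom nk$ clauses on $k$ distinct variables.
The formula $F(n,\alpha)$ contains each of them independently with probability
$\alpha n/|C_k(n)|$. The formula $F_m$ consists of the first $m$ terms of a
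sequence of independent uniform elements of $C_k(n)$, and $H_n$ is the largest
$m$ for which $F_m$ is satisfiable.
\end{definition}

\begin{definition}
Let $\rho=k^{-4}$, and join two solutions if they differ in at most $\rho n$
variables. The connected components of $S(F)$ are its \emph{clusters}. A
variable is \emph{frozen} in a nonempty set of assignments if it is constant on
that set, and \emph{free} otherwise.
\end{definition}

\begin{thm}\label{thm:main}
Let $k\ge k_0$. There is a continuous function $\phi:[0,\infty)\to(0,\log2]$
such that \eqref{eq:main} holds for every $\alpha\ge0$ and $\e>0$. In particular,
$\psi_n(\alpha)\to\phi(\alpha)$ for every $\alpha\ge0$.
\end{thm}

\begin{remark}
For $\alpha<\as$, Theorem \ref{thm:main} follows from known results and a short
concavity argument. Its substance is the range $\alpha\ge\as$, where we prove
the following stronger statement.
\end{remark}

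\begin{thm}\label{thm:clusters}
Let $k\ge k_0$, $\alpha\ge\as$ and $\e>0$. There is $c>0$ such that, for large
$n$ and conditionally on $F(n,\alpha)$ being satisfiable, the following holds
with probability at least $1-e^{-cn}$. There are at most $e^{\e n}$ clusters,
and every cluster $\gamma$ satisfies
\[
e^{n(\phi(\alpha)-\e)}\le|\gamma|\le e^{n(\phi(\alpha)+\e)} .
\]
\end{thm}

The exponential error bound allows us to treat formulas with a prescribed number
of clauses.

\begin{coro}\label{cor:last}
For $k\ge k_0$,
\[
\max_{0\le m\le H_n}\Big|\frac1n\log Z(F_m)-\phi(m/n)\Big|\longrightarrow0
\quad\text{in probability.}
\]
In particular, $(1/n)\log Z(F_{H_n})$ converges in probability to
$\phi(\as)=\lim_{\alpha\uparrow\as}\phi(\alpha)$.
\end{coro}

\begin{coro}\label{cor:fixed}
Let $k\ge k_0$ and $r>0$. Conditionally on $F_{\lfloor rn\rfloor}$ being
satisfiable, $(1/n)\log Z(F_{\lfloor rn\rfloor})$ converges in probability to a
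constant.
\end{coro}

\begin{remark}
For $r>\as$ the constant is $\phi(\alpha)$ for some $\alpha>r$, because
conditioning $F(n,\alpha)$ on satisfiability lowers its number of clauses.
\end{remark}

These four results are proved in Section \ref{sec:final}, from the results of
the next section.

\section{The clusters at and above the threshold}

It is convenient to work with the Poisson formula $G=G(n,\alpha)$. It has a
Poisson number of clauses with mean $\alpha n$, and each clause consists of $k$
independent uniform literals. From now on, a \emph{random clause} of any length
has independent uniform literals. We use the following form of the interpolation
inequality.

\begin{lemma}\label{lem:interp}
Let $G,G'$ be Poisson processes of clauses with finite intensity measures
$\lambda,\lambda'$. Suppose that, for every nonempty set $A$ of assignments,
\[
\lambda\{C:\ C\text{ is false on all of }A\}\le
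\lambda'\{C:\ C\text{ is false on all of }A\}.
\]
Then $\E e^{-xZ(G)}\le\E e^{-xZ(G')}$ for all $x>0$, and
$\pp\{Z(G)\ge1\}\ge\pp\{Z(G')\ge1\}$. The hypothesis holds if $G=G(n,\alpha)$
and $G'$ is a disjoint union of independent formulas $G(n_i,\alpha_i)$ with
\[
n=\sum_in_i,\qquad n\alpha^{-1/(k-1)}=\sum_in_i\alpha_i^{-1/(k-1)} .
\]
\end{lemma}

\begin{lemma}\label{lem:rate}
The limit $I(\alpha)=-\lim_n\frac1n\log\pp\{Z(G(n,\alpha))\ge1\}$ exists, and
$\pp\{Z(G(n,\alpha))\ge1\}\le e^{-nI(\alpha)}$ for all $n$. The function $I$ is
$2^{-k}$-Lipschitz in $\alpha$ and convex in $\alpha^{-1/(k-1)}$. It vanishes on
$[0,\as]$ and is strictly increasing on $[\as,\infty)$.
\end{lemma}

For the rest of this section we fix $\alpha\ge\as$. By Lemma \ref{lem:rate},
\begin{equation}\label{eq:omega}
\omega(y):=\max_{0\le v\le1}\big\{yv-I(\alpha+v)+I(\alpha)\big\}=o(y)
\qquad\text{as }y\downarrow0 ,
\end{equation}
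since the maximizers tend to $0$. This property fails below the threshold.

\begin{definition}
An event $\mathcal E$ is \emph{negligible} if
$\pp\{\mathcal E,\,Z(G)\ge1\}\le e^{-n(I(\alpha)+c)}$ for some $c>0$ and all
large $n$.
\end{definition}

Thus an event is negligible when it is exponentially unlikely given
satisfiability. If it is not negligible, then
$\pp\{\mathcal E,\,Z(G)\ge1\}=e^{-nI(\alpha)+o(n)}$ along a subsequence.

\begin{thm}\label{thm:few}
Let $\alpha\ge\as$ and $\e>0$. The event that $G$ has more than $e^{\e n}$
clusters is negligible.
\end{thm}

Two variables are adjacent if they share a clause. The \emph{$r$-ball} of a
variable $x$ consists of the variables at distance at most $r$ from $x$, called
\emph{interior}, and of all clauses that contain one of them. The remaining
literals of these clauses are \emph{outer}. The ball is
\emph{$\Delta$-bounded} if its factor graph is a tree and its interior variables
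have degree at most $\Delta$. Its \emph{type} is its rooted isomorphism class,
with the signs of outer literals ignored.

\begin{definition}
A function $f(x,G,\sigma)\in[0,1]$ is \emph{local} if, for some $r$ and
$\Delta$, it depends only on the type of the $r$-ball of $x$ and on the values
of $\sigma$ in the interior, and it vanishes unless this ball is
$\Delta$-bounded. We write $L_f(G,\sigma)=\sum_xf(x,G,\sigma)$.
\end{definition}

Adding a clause or flipping a variable changes $L_f$ by at most a constant
$C_f\ge1$. Indeed, every affected $x$ is joined to the change by a path of
length at most $r$ through variables of degree at most $\Delta$.

\begin{thm}\label{thm:local}
Let $\alpha\ge\as$ and $\e>0$. There is a local function $f$ such that, outside
a negligible event, every cluster $\gamma$ has the following properties.
\begin{enumerate}
\item[(i)] $|L_f(G,\sigma)-\log|\gamma||\le\e n$ for all $\sigma\in\gamma$.
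\item[(ii)] For all but $\e n$ variables $x$, the function $f(x,G,\cdot)$ is
constant on $\gamma$.
\end{enumerate}
\end{thm}

The next theorem is the central step.

\begin{thm}\label{thm:coex}
Let $\alpha\ge\as$ and $s_1>s_2$. There is no sequence of values of $n$ along
which the two events
\[
\{G\text{ has a cluster of size}\ge e^{ns_1}\},\qquad
\{G\text{ has a cluster of size}\le e^{ns_2}\}
\]
both have probability $e^{-nI(\alpha)+o(n)}$.
\end{thm}

Theorems \ref{thm:few}, \ref{thm:local} and \ref{thm:coex} are proved in
Sections \ref{sec:few}, \ref{sec:local} and \ref{sec:coex}.

\section{Proofs}

\subsection{Known results: A reminder}

We use three results on random $k$-SAT.
\begin{enumerate}
\item[(A)] For $k\ge k_0$, the formula $F(n,\alpha)$ is satisfiable with high
probability if $\alpha<\as$, and unsatisfiable with high probability if
$\alpha>\as$. Here $\as=2^k\log2-(1+\log2)/2+o_k(1)$ \cite{COP,DSS}. In
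particular, $\as\ge2^k\log2-1$.
\item[(B)] For all but countably many $\alpha<\as$, the variable
$(1/n)\log Z(F(n,\alpha))$ converges in probability to a constant. This is
\cite[Theorem 1]{AM}, whose hypothesis is that the probability of
unsatisfiability be $O((\log n)^{-1-\e})$. The hypothesis follows for all
$\alpha<\as$ from Chebyshev's inequality and the bound
$\mathrm{Var}(H_n)=O(n^{1+2/k})$; see \cite{Car,OAI} and
\cite[Proposition 3.5]{Gam}.
\item[(C)] For $\alpha>\as$, the least number of clauses of $G(n,\alpha)$
violated by an assignment has mean $\Omega(n)$ \cite{Pan26}. By bounded
differences, $G(n,\alpha)$ is then satisfiable with exponentially small
probability.
\end{enumerate}

We also use two standard facts about a Poisson process $G$ with intensity
$\lambda$. The first is Mecke's formula,
$\E\sum_{C\in G}h(C,G)=\int\E h(C,G+C)\,d\lambda(C)$, together with its version
for tuples of distinct points. The second is Harris' inequality, by which an
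increasing event and a decreasing event are negatively correlated.

By Harris' inequality, an increasing event of exponentially small probability is
negligible. The usual estimates for sparse random hypergraphs therefore give the
following. For any $\e>0$ and $r$, there are $\e'>0$ and $\Delta$ such that,
outside a negligible event:
\begin{enumerate}
\item[(S1)] $G$ has at most $2\alpha n$ clauses and at least $e^{-k\alpha}n/2$
isolated variables;
\item[(S2)] at most $\e n$ variables lie within distance $r$ of any set of at
most $\e'n$ variables;
\item[(S3)] all but $\e n$ variables have a $\Delta$-bounded $r$-ball.
\end{enumerate}

\subsection{Proofs of Lemma \ref{lem:interp} and Lemma \ref{lem:rate}}

\begin{proof}[Proof of Lemma \ref{lem:interp}]
Let $G_s$ have intensity $s\lambda+(1-s)\lambda'$, and let $Z_C$ be the number
of solutions of $G_s$ that violate the clause $C$. Then
\[
\frac{d}{ds}\E e^{-xZ(G_s)}
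=\E\Big[e^{-xZ(G_s)}\sum_{l\ge1}\frac{x^l}{l!}\int Z_C^l\,d(\lambda-\lambda')(C)\Big].
\]
The integral is a sum over $l$-tuples of solutions, and each term is nonpositive
by hypothesis. This proves the first inequality. Letting $x\to\infty$ gives the
second.

For the last assertion, let $b_i$ be the fraction of variables of block $i$ that
are frozen in $A$, and put $b=\sum_in_ib_i/n$. The two intensities to be
compared are $n\alpha(b/2)^k$ and $\sum_in_i\alpha_i(b_i/2)^k$. By H\"older's
inequality,
\[
(nb)^k\le\Big(\sum_in_i\alpha_ib_i^k\Big)\Big(\sum_in_i\alpha_i^{-1/(k-1)}\Big)^{k-1}
=\frac{n^{k-1}}{\alpha}\sum_in_i\alpha_ib_i^k .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:rate}]
With equal densities, Lemma \ref{lem:interp} shows that the probability of
satisfiability is supermultiplicative in $n$. Fekete's lemma gives the limit and
the upper bound. When the density increases by $v$, a given solution survives
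with probability $e^{-2^{-k}vn}$, which gives the Lipschitz bound. Convexity is
Lemma \ref{lem:interp} with two unequal densities.

With probability bounded away from zero, no clause of $G$ repeats a variable. So
$I=0$ on $[0,\as]$ by (A), while $I>0$ on $(\as,\infty)$ by (C). Convexity then
implies strict monotonicity on $[\as,\infty)$.
\end{proof}

\subsection{A first moment description of the clusters}

From here to the end of Section \ref{sec:coex}, $\alpha\ge\as$ is fixed. We put
\[
a=2^{-k}\alpha\ge\log2-2^{-k},\qquad q=2^{-k/3},\qquad j=ka/100,\qquad
\vartheta=2^{-3k/4}/a .
\]
The \emph{overlap} of two assignments is $\frac1n\sum_x\sigma_x\tau_x$. We write
$V(\gamma)$ for the set of free variables of a cluster $\gamma$.

Given $\sigma$, a variable $x$ \emph{supports} a clause if the clause has
exactly one true literal and this literal is on $x$. Such a clause
\emph{avoids} a set $X$ if none of its false literals is on $X$. Let
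$W_0=\emptyset$, and let $W_{r+1}=W_{r+1}(G,\sigma)$ be the set of variables
that support fewer than $2j$ clauses avoiding $W_r$. These sets increase with
$r$, and they can only shrink when clauses are added to $G$.

\begin{lemma}\label{lem:first}
Let $R\ge1$ be an integer. The following holds outside a negligible event.
\begin{enumerate}
\item[(i)] Any two solutions either differ in at most $\rho n$ variables or have
overlap in $[-q,q]$. If $a\ge1$, only the first case occurs.
\item[(ii)] For every cluster $\gamma$ there is a set $U(\gamma)$ of at most
$2\vartheta n$ variables that contains $V(\gamma)$, and contains $W_r(G,\sigma)$
for all $\sigma\in\gamma$ and all $r$.
\item[(iii)] $|V(\gamma)\setminus W_R(G,\sigma)|\le2n/R$ for every cluster
$\gamma$ and every $\sigma\in\gamma$.
\end{enumerate}
\end{lemma}

Under (i), clusters have diameter at most $\rho n$, and solutions in different
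clusters have overlap in $[-q,q]$.

\begin{proof}
By Lemma \ref{lem:rate} and (A), $I(\alpha)\le a-\log2+2^{-k}$. Hence
\begin{equation}\label{eq:slack}
\E Z(G)=e^{n(\log2-a)}\le e^{-nI(\alpha)+2^{-k}n}.
\end{equation}

(i) Let $h$ be the binary entropy function. The expected number of pairs of
solutions at distance $xn$ is at most $e^{ng(x)}\,\E Z(G)$, where
$g(x)=h(x)-a(1-(1-x)^k)$. For large $k$ we have the following bounds.
\begin{itemize}
\item On $[\rho,1/k]$: $g(x)\le x(1+4\log k-ak/2)$.
\item On $[1/k,0.1]$: $g(x)\le0.33-0.69(1-1/e)$.
\item On $[0.1,0.4]$: $g(x)\le0.68-0.69(1-0.9^k)$.
\item For $x\ge0.4$ with $|1-2x|>q$: $g(x)\le-q^2/2+0.6^k+2^{-k}$.
\item For $x\ge0.4$ and $a\ge1$: $g(x)\le\log2-1+0.6^k$.
\end{itemize}
Each bound is less than $-2^{1-k}$, so (i) follows from \eqref{eq:slack}.

For (ii) and (iii), let $\e=\min(\vartheta,1/R)$. Say that $X$ \emph{spans} a
clause if the clause is supported by a variable of $X$ and does not avoid $X$.
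We claim that, outside a negligible event, every solution $\sigma$ has two
properties:
\begin{enumerate}
\item[(E1)] at most $\vartheta n$ variables support fewer than $4j$ clauses;
\item[(E2)] every set $X$ with $\e n\le|X|\le2\rho n$ spans at most $j|X|$
clauses.
\end{enumerate}

Condition on a fixed $\sigma$ being a solution. The variables support
independent Poisson numbers of clauses with mean $ka$, and the false literals of
these clauses are on independent uniform variables. A variable supports fewer
than $4j=0.04\,ka$ clauses with probability at most $e^{-0.83ka}$. So (E1) fails
with probability at most
\[
\big(e^{1-0.83ka}/\vartheta\big)^{\vartheta n}\le\exp\big(-0.05\,k\,2^{-3k/4}n\big),
\]
which suffices by \eqref{eq:slack}.

A given set of size $xn$ spans a Poisson number of clauses with mean at most
$k^2ax^2n$. For $x\le2\rho$, property (E2) therefore fails at this size with
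probability at most
\[
(e/x)^{xn}(100ekx)^{jxn}\le x^{jxn/2}.
\]
If $x\ge x_1:=1000/(k^2\alpha)$, this is at most $\exp(-2^{1-k}n)$, which again
suffices. For $\e\le x\le x_1$ we use instead the increasing event that some set
of size $xn$ contains two or more positions of each of $jxn$ clauses. This event
does not refer to $\sigma$. Its unconditional probability is at most
\[
\Big[\frac ex\Big(\frac{ek^2\alpha x}{2j}\Big)^j\Big]^{xn}
\le\Big[\frac e{x_1}\Big(\frac{1400}{j}\Big)^j\Big]^{xn}\le e^{-\e n},
\]
because $\log(e/x_1)\le200j$ and $j$ is large. So it is negligible, and the claim
follows.

(ii) Fix $\sigma\in\gamma$. Call $X$ \emph{closed} if each of its variables
supports fewer than $2j$ clauses avoiding $X$. Unions of closed sets are closed.
A closed set spans at least $2j(|X|-\vartheta n)$ clauses, by (E1). So by (E2), a
closed set of size at most $2\rho n$ has size at most $2\vartheta n$.
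Consequently the union $U$ of all closed sets of size at most $\rho n$ is
closed, and $|U|\le2\vartheta n$.

For $\tau\in\gamma$, the set where $\sigma$ and $\tau$ differ is closed. Hence
$V(\gamma)\subseteq U$. If $x\notin U$, then $U\cup\{x\}$ is not closed, so $x$
supports at least $2j$ clauses avoiding $U$. All variables of these clauses are
frozen in $\gamma$, so $x$ supports them under every $\tau\in\gamma$. Induction
on $r$ gives $W_r(G,\tau)\subseteq U$.

(iii) Choose $r<R$ with $|W_{r+1}\setminus W_r|\le n/R$, and let
$X=V(\gamma)\setminus W_r$. A clause supported by a free variable cannot avoid
$V(\gamma)$. So each variable of $V(\gamma)\setminus W_{r+1}$ supports at least
$2j$ clauses spanned by $X$. By (E2), either $|X|<\e n$ or
$2j(|X|-n/R)\le j|X|$. In both cases $|X|\le2n/R$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:few}}\label{sec:few}

We first show that a few random clauses rarely destroy most of a large
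collection of clusters.

A set of assignments is \emph{scattered} if distinct members have overlap in
$[-q,q]$. Let $w(G,\sigma)\in(0,1]$ be a weight whose logarithm changes by at
most $\kappa\le4^{-k}$ when a clause is added or a variable is flipped. For a set
$A$ of assignments, let $\cN(A)$ be the largest total weight of a scattered
subset of $S(G)\cap A$. This is a monotone and subadditive function of $A$. Put
\[
\cN^+(A)=\max(\cN(A),1/q),
\]
and omit $A$ when it is the whole cube.

Let $H(x)$ be either $x^\eta$ with $0<\eta\le1$, or $\min(x,1)$. Let $\qq$ be the
law of $G$ reweighted in proportion to $H(\cN)$.

\begin{lemma}\label{lem:moment}
Let $G$ have any density at most $2^k+1$, possibly depending on $n$. Let $A$ be
the set of assignments that satisfy $c$ independent random clauses of length
$k-2$, and put $\Lambda=\cN^+/\cN^+(A)$. Then, for all fixed $c$ and $K\ge1$,
\[
\limsup_{n\to\infty}\EQ\min(K,\Lambda)^3\le2^c .
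\]
\end{lemma}

\begin{proof}
We identify a literal or a set of clauses with the set of assignments that
satisfy it. For a subcube $B$, put
\[
Y_B(A)=H(\cN(B))\,\min\Big(K,\frac{\cN^+(B)}{\cN^+(B\cap A)}\Big)^3 .
\]
Let $A_{u,c}$ be the intersection of $u$ random literals and $c$ random clauses
of length $k-2$. Define
\[
M(u,c)=\sup_{d}\ \limsup_{n\to\infty}\ \max_{\mathrm{codim}\,B\le d}\
\frac{\E Y_B(A_{u,c})}{\E H(\cN)} .
\]
Then $M\le K^3$ and $M(0,0)\le1$, and $M$ is nondecreasing in $c$. We derive two
recursions.

\emph{Removing a clause.} Write $A_{u,c}=A'\cap C$, and condition on $G$ and
$A'$. If $\cN(B\cap A')\le1/q$, then $C$ does not change $Y_B$. Otherwise take an
optimal scattered set for $B\cap A'$, and normalize its weights to a probability
measure. Its atoms are at most $q$, so its mean vector has squared norm at most
$2qn$. Call a literal \emph{biased} if this measure makes it true with
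probability less than $1/4$. At most a fraction $4q$ of the literals are biased.

Let $p$ be the mass that violates $C$, so that $\E p=4\cdot2^{-k}$. If one of the
last $k-3$ literals of $C$ is unbiased, then $p\le3/4$, and $C$ multiplies $Y_B$
by at most $(1-p)^{-3}\le1+84p$. Otherwise we replace $C$ by its first literal,
which is independent of the others. This gives
\begin{equation}\label{eq:rec1}
M(u,c)\le(1+336\cdot2^{-k})\,M(u,c-1)+(4q)^{k-3}M(u+1,c-1).
\end{equation}

\emph{Removing a literal.} Write $A_{u,c}=A'\cap z$. We may assume that the
variable of $z$ does not occur in $B$ or $A'$, and does not occur twice in a
clause of $G$. The other cases contribute $o(\E H(\cN))$; for the last one, use
Mecke's formula. If $\cN(B\cap z)\ge\cN(B)/2$, then
$Y_B(A'\cap z)\le16Y_{B\cap z}(A')$.

Otherwise $\cN(B\cap\bar z)\ge\cN(B)/2$. Let $d$ be the number of clauses of $G$
that contain $\bar z$, and let $\cB$ consist of these clauses with $\bar z$
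erased. Flipping the variable of $z$ maps the solutions in
$B\cap\bar z\cap A'\cap\cB$ to solutions in $B\cap A'\cap z$, and it preserves
overlaps. Hence
\[
Y_B(A'\cap z)\le16e^{3\kappa}\,Y_{B\cap\bar z}(A'\cap\cB).
\]
On the set $\bar z$, the $d$ original clauses are automatically satisfied, so
they affect only the weights. Deleting them from $G$, while keeping $\cB$,
changes the right side by a factor of at most $e^{7\kappa d}$. Now restore the law
of $G$ by inserting an independent copy of the deleted clauses. The mean of $d$
is at most $k2^k$, so this costs a factor of at most $e^{7\kappa k2^k}$ in
expectation.

At this point $\cB$ is independent of the formula. Up to $o(1)$ in total
variation it consists of $d$ random clauses, which we may shorten to length
$k-2$. Thus, with $d$ now Poisson of mean $k2^k$,
\begin{equation}\label{eq:rec2}
M(u,c)\le16M(u-1,c)+20\,\E\big[(1+2^{-k})^dM(u-1,c+d)\big].
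\end{equation}

\emph{Solving the recursions.} Let $g=1+400\cdot2^{-k}$, and put
$M_*=\sup_{u,c}M(u,c)\,e^{-403ku}g^{-c}$, which is finite. For large $k$ we have
$(4q)^{k-3}e^{403k}\le2^{-k}$. By \eqref{eq:rec1}, the terms of the supremum with
$c\ge1$ are at most $M_*(1+337\cdot2^{-k})/g$. By \eqref{eq:rec2}, those with
$u\ge1$ are at most $M_*(16+20e^{402k})e^{-403k}$. Both factors are less than one,
so $M_*\le M(0,0)\le1$. Hence $M(0,c)\le g^c\le2^c$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:few}]
By Lemma \ref{lem:first}(i) we may assume $a<1$, and it suffices to show that
$\{\cN\ge e^{\e n}\}$ is negligible for $w\equiv1$. Suppose that it is not, and
pass to a subsequence on which its probability is $e^{-nI(\alpha)+o(n)}$.

Take $H(x)=x^\eta$ with $\eta$ small, and let $\Phi(v)=\frac1n\log\E\cN^\eta$,
computed at density $\alpha+v$. Then
\[
\Phi(0)\ge-I(\alpha)+\eta\e-o(1),\qquad \Phi(v)\le-I(\alpha+v)+\eta\log2 .
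\]
Let $v=v_n$ maximize $\Phi(v)+2\eta v$ on $[0,1]$. For small $\eta$ these bounds
exclude $v=1$, so $-\Phi'(v)\ge2\eta$. At density $\alpha+v$ we also have
\[
\qq\{\cN\le e^{\e n/2}\}\le e^{n(\eta\e/2-I(\alpha+v)-\Phi(v))}
\le e^{n(\omega(2\eta)-\eta\e/2+o(1))}.
\]
By \eqref{eq:omega}, this tends to zero if $\eta$ is small enough.

On the other hand, $-\Phi'(v)=\EQ[1-(\cN(C)/\cN)^\eta]$ for a random $k$-clause
$C$. Apply Lemma \ref{lem:moment} to the first $k-2$ literals of $C$. When
$\Lambda<K$ and $\cN>K/q$, we have $\cN(C)\ge\cN/\Lambda$. By Jensen's and
Markov's inequalities,
\[
-\Phi'(v)\le\eta\,\EQ\log\min(K,\Lambda)+\qq\{\Lambda\ge K\}+o(1)
\le\eta+2K^{-3}+o(1).
\]
For large $K$ this contradicts $-\Phi'(v)\ge2\eta$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:local}}\label{sec:local}

Given a cluster $\gamma$, assign the frozen variables their values and delete the
clauses that they satisfy. The connected components of the remaining formula on
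$V(\gamma)$ are the \emph{free components} of $\gamma$. Under Lemma
\ref{lem:first} we have $|V(\gamma)|\le\rho n$, so $\gamma$ is the product of the
solution sets of its free components. We show that few variables lie in large
free components.

\medskip\noindent\emph{Step 1: long paths are rare.}
Fix integers $\ell$ and $R$. A \emph{path for $\sigma$} is a sequence
$x_0,C_1,x_1,\dots,C_\ell,x_\ell$ of distinct variables of $W_R(G,\sigma)$ and
distinct clauses of $G$, such that $C_i$ contains $x_{i-1}$ and $x_i$, and all
true literals of $C_i$ are on $W_R(G,\sigma)$. Let $P(G,\sigma)$ be the number of
paths for $\sigma$.

We claim that for every $\e>0$ there is $\ell$ with the following property. For
every $R$ and every local function $f$ with $L_f\le P$, the event that some
solution has $L_f\ge\e n$ is negligible.

Suppose that this event is not negligible, and pass to a subsequence. Take
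\[
H(x)=\min(x,1),\qquad
w(G,\sigma)=\exp\Big(-\frac{\kappa}{C_f}\big(\e n-L_f(G,\sigma)\big)_+\Big),
\qquad \kappa=\min\Big(4^{-k},\frac1{2\ell}\Big).
\]
Then $\E H(\cN)=e^{-nI(\alpha)+o(n)}$, so negligible events have
$\qq$-probability $o(1)$. Let $\langle\cdot\rangle$ denote the average, with
weights $w$, over an optimal scattered set. Members with $L_f<\e n/2$ have
exponentially small weight. By Theorem \ref{thm:few} and Lemma
\ref{lem:first}(i), their total weight is exponentially small outside a
negligible event. Since $H(\cN)/\cN\le1$, they have probability $o(1)$ under
$\EQ\langle\cdot\rangle$. Therefore
\begin{equation}\label{eq:pathlow}
\EQ\langle P\rangle\ge(\e/2-o(1))\,n .
\end{equation}

For an upper bound we apply Mecke's formula to the $\ell$ clauses of a path. Let
$G'$ be $G$ with a random path added: the variables $x_i$, the signs and the
$k-2$ further literals of each clause are independent and uniform. Let $\cN'$ be
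the value of $\cN$ for $G'$. Let $\cN''\le\cN'$ be the total weight of those
members of its optimal set for which the added sequence is a path. Then
\[
\E\big[H(\cN)\langle P\rangle\big]\le
n\,(k^2\alpha)^\ell\ \E\,\frac{\cN''}{\max(\cN',1)} .
\]
Adding the path changes weights by a factor of at most $2$. So the last fraction
is always at most $H(\cN')\le2H(\cN)$.

Now let $G$ satisfy Lemma \ref{lem:first}. Then $\cN=\sum_\gamma w_\gamma$, where
$w_\gamma$ is the largest weight in the cluster $\gamma$. Say that the added path
\emph{fits} $\gamma$ if all the $x_i$ lie in $U(\gamma)$, and each further
literal is either on $U(\gamma)$ or false on all of $\gamma$. This has
probability at most
\[
\big(2\vartheta(1/2+2\vartheta)^{k-2}\big)^\ell\le(10\vartheta\,2^{-k})^\ell .
\]
For $\sigma\in\gamma$ we have $W_R(G',\sigma)\subseteq W_R(G,\sigma)\subseteq
U(\gamma)$, so a path for $\sigma$ must fit $\gamma$. Hence $\cN''\le2\pi\cN$,
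where $\pi$ is the fraction of $\cN$ carried by the clusters that the path fits.

Let $A$ be defined by the $\ell$ clauses formed by the further literals. Then
$\cN'\ge\cN(A)/2$, and so
\[
\frac{\cN''}{\max(\cN',1)}\le H(\cN)\,\min\big(2,\;4\pi\Lambda/q\big).
\]
Take $K=2^{k\ell/2}$. If $a<1$, Lemma \ref{lem:moment} gives
$\qq\{\Lambda\ge K\}\le2^\ell K^{-3}+o(1)$. If $a\ge1$, there is only one
cluster, and $\Lambda=1$. In both cases, splitting according to whether
$\Lambda<K$ yields
\[
\frac1n\,\EQ\langle P\rangle\le
\frac4q\big(10k^22^{-k/4}\big)^\ell+2\big(2k^22^{-k/2}\big)^\ell+o(1).
\]
This contradicts \eqref{eq:pathlow} once $\ell$ is large in terms of $\e$, and the
claim follows.

\medskip\noindent\emph{Step 2: free components are small.}
Given $\e$, take $\ell$ from Step 1. By (S2), choose $R$ so that at most $\e n$
variables lie within distance $\ell+1$ of any $2n/R$ variables. Take $\Delta$
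from (S3) for the radius $\ell+R+2$. Apply Step 1 to the indicator that $x$ has a
$\Delta$-bounded ball of this radius and starts a path for $\sigma$.

Let $\sigma\in\gamma$. Suppose that $x$ has such a ball, is at distance more than
$\ell+1$ from $V(\gamma)\setminus W_R(G,\sigma)$, and lies in a free component
with more than $(k\Delta)^{\ell+1}$ variables. Then a geodesic of length $\ell$ in
that component starts at $x$, and it is a path for $\sigma$. By Lemma
\ref{lem:first}(iii), at most $3\e n$ variables lie in free components of that
size.

Thus for every $\e>0$ there is $r(\e)$ such that, outside a negligible event,
every cluster has at most $\e n$ variables in free components of size greater
than $r(\e)$.

\medskip\noindent\emph{Step 3: the local function.}
Let $r=r(\e/3)$. By (S2), choose $\e'$ so that at most $\e n/3$ variables lie
within distance $r+1$ of any $\e'n$ variables, and let $r'=r(\e')$.

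Given $\sigma$, \emph{star} a variable if it belongs to a connected set of at
most $r'$ variables whose flip leaves satisfied every clause that meets the set.
If $\sigma\in\gamma$, then all starred variables are free, and all variables in
free components of size at most $r'$ are starred.

Fix the unstarred variables according to $\sigma$, and form components as before.
If $x$ lies in a component with $m\le r$ variables and $z\ge1$ solutions, put
$f(x,G,\sigma)=(\log z)/m$. Put $f=0$ otherwise. Also put $f=0$ if the
$(r+r'+2)$-ball of $x$ is not $\Delta$-bounded, where $\Delta$ is given by (S3)
for $\e/3$. This function is local.

Discard the variables whose ball is not $\Delta$-bounded, and those within
distance $r+1$ of a free component of size greater than $r'$. There are at most
$2\e n/3$ of them. At every other variable, and for every $\sigma\in\gamma$, the
function $f$ takes the value obtained by using $V(\gamma)$ as the starred set.
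This proves (ii). It also proves (i), because the free components of size greater
than $r$ contribute at most $\e n/3$ to $\log|\gamma|$. \qed

\subsection{Proof of Theorem \ref{thm:coex}}\label{sec:coex}

Suppose that both events have probability $e^{-nI(\alpha)+o(n)}$ along a
sequence, to which we restrict. Let $\e=(s_1-s_2)/20$, and take $f$ from Theorem
\ref{thm:local}. We choose small positive constants $\delta$, $\zeta$ and $y$, in
this order, and then let $n\to\infty$. Constants implicit in $O(\cdot)$ do not
depend on $\zeta$, $y$ or $n$.

Let $r$ be the radius of $f$, and let $\Delta$ be given by (S3) for $\e$ and $r$.
Let $\mathcal T$ be the finite set of types of $\Delta$-bounded $r$-balls.

\medskip\noindent\emph{Step 1: the coupled system.}
Take two blocks of $n$ variables. For $u,v\in[0,\delta]$, draw the following
objects independently.
\begin{itemize}
\item \emph{Base formulas} $G_1,G_2$ of density $\alpha-\delta$, one on each
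block.
\item \emph{Extra clauses}: a Poisson number with mean $(\delta-u+v)n$ of random
$k$-clauses on each block, and a Poisson number with mean $2un$ on the union of
the blocks.
\item A \emph{perturbation}. A \emph{test} is a Boolean function applied to
independent uniform literals from prescribed blocks. We allow all tests up to a
fixed arity, which is at least $k$ and at least twice the number of outer
literals of any type in $\mathcal T$. For each of these finitely many tests, we
impose a Poisson number of independent copies with mean $\sqrt n$.
\item An exponential random variable $\xi$ with rate $t=\zeta y$.
\end{itemize}
The \emph{score} of an assignment $\sigma=(\sigma^1,\sigma^2)$ is
\[
D(\sigma)=\big((s_1-2\e)n-L_f(G_1,\sigma^1)\big)_+
+\big(L_f(G_2,\sigma^2)-(s_2+2\e)n\big)_+ .
\]
Let $S$ be the set of assignments that satisfy all constraints and have
$D(\sigma)\le\xi$. Put $\Phi(u,v)=\frac1n\log\pp\{S\ne\emptyset\}$. Then
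\begin{equation}\label{eq:Phi}
\Phi(0,0)\ge-2I(\alpha)-o(1),\qquad \Phi(u,v)\le-2I(\alpha+v).
\end{equation}
For the upper bound, drop the score and the perturbation, and compare with
$G(2n,\alpha+v)$ by Lemma \ref{lem:interp}.

For the lower bound, note that the perturbation is empty with probability
$e^{-O(\sqrt n)}$. At $u=v=0$ each block carries a copy of $G(n,\alpha)$, in which
each clause is declared extra with probability $\delta/\alpha$. Require the first
event of the theorem in block 1 and the second in block 2, together with (S1) and
the conclusion of Theorem \ref{thm:local}. With high conditional probability each
block has at most $3\delta n$ extra clauses. If $3C_f\delta\le\e$, some solution
then has score zero.

Fix $(u,v)$ maximizing $\Phi(u,v)+yv-\zeta yu$ on $[0,\delta]^2$. For small $y$,
\eqref{eq:Phi} and \eqref{eq:omega} exclude $u=\delta$, and the strict
monotonicity of $I$ excludes $v=\delta$. Hence
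\begin{equation}\label{eq:crit}
\partial_u\Phi\le\zeta y,\qquad -\partial_v\Phi\ge y,\qquad
\Phi(u,v)\ge-2I(\alpha)-yv-o(1).
\end{equation}

From now on $\qq$ is the law of this system conditioned on $S\neq\emptyset$. Let
$b_i=b_i(S)$ be the fraction of block $i$ that is frozen in $S$, with
$b_i(\emptyset)=0$. Put $b=(b_1+b_2)/2$ and $\beta=\EQ b$. A clause empties $S$
exactly when each of its literals is false on all of $S$. Therefore
\[
-\partial_v\Phi=2^{-k}\,\EQ[b_1^k+b_2^k],\qquad
\partial_u\Phi=2^{-k}\,\EQ[b_1^k+b_2^k-2b^k].
\]
Since $b_1^k+b_2^k-2b^k\ge2|(b_1-b_2)/2|^k$, we obtain from \eqref{eq:crit} that
\begin{equation}\label{eq:gap}
\beta\ge y,\qquad \EQ|b_1-b_2|^k\le4^k\zeta\beta .
\end{equation}
The number $\beta$ may be small, so all errors must be compared with it. Terms of
order $t$, and terms that vanish as $n\to\infty$, are $O(\zeta\beta)$.

\medskip\noindent\emph{Step 2: two stability properties.}
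Let $\Psi$ be a fresh copy of a test, and let $N$ be the number of its copies in
the perturbation. Let $g$ be a function from sets of assignments to $[0,1]$ with
$g(\emptyset)=0$. Mecke's formula gives $\EQ g(S\cap\Psi)=\EQ[g(S)N/\sqrt n]$. By
Harris' inequality, the law of $N$ under $\qq$ is dominated by its unconditioned
law. So, uniformly in $g$,
\begin{equation}\label{eq:stab}
\EQ\,g(S\cap\Psi)\le\EQ\,g(S)+o(1).
\end{equation}
By iteration, the same holds for any fixed number of independent tests.

The second property is that the score is insensitive to bounded changes. Suppose
that two scores $D,D'$ on a set $\Sigma$ differ by at most $K$, and consider an
increasing property of sets that fails for $\emptyset$. As $\xi$ grows, the sets
$\{\sigma\in\Sigma:D\le\xi\}$ and $\{\sigma\in\Sigma:D'\le\xi\}$ acquire the
property at times that differ by at most $K$. Both times are at least
$\min_\Sigma D-K$. The probability over $\xi$ that exactly one of the two sets has
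the property is therefore at most
\begin{equation}\label{eq:score}
tKe^{tK}\ \pp_\xi\Big\{\xi\ge\min_\Sigma D\Big\}.
\end{equation}
Similarly, adding one given clause multiplies $\pp\{S\ne\emptyset\}$ by at most
$e^{tC_f}$. By Mecke's formula, any class of constraints with total intensity
$o(1)$ is absent with $\qq$-probability $1-o(1)$.

\medskip\noindent\emph{Step 3: frozen variables.}
Let $z$ be a uniform literal on the two blocks. Given $S$, it is false on all of
$S$ with probability $b/2$. By Step 2, we may assume that its variable is not in
the perturbation and does not occur twice in a clause.

Let $\cB$ consist of the base and extra clauses that contain $\bar z$, with
$\bar z$ erased. Up to $o(1)$ in total variation, $\cB$ consists of $d$ random
clauses of length $k-1$, where $d$ is Poisson with mean $k(\alpha+v)/2$. Each of
them is drawn from the block of $z$ or from the union of the blocks. Let
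$\chi(S)$ be the probability that an independent set of clauses with this law
empties $S$, and let $\chi(\emptyset)=0$. We claim that, for any increasing
property $\mathcal P$ that fails for $\emptyset$,
\begin{equation}\label{eq:flip}
\EQ\big[b/2;\,\mathcal P(S)\big]\le\EQ\big[\chi(S);\,\mathcal P(S)\big]+O(\zeta\beta).
\end{equation}

Indeed, suppose that $z$ is false on all of $S$ and that $\mathcal P(S)$ holds.
Then $S\cap\bar z$ has the property $\mathcal P$. Moreover, none of its members
with $D\le\xi-C_f$ satisfies $\cB$, since we could flip the variable of $z$ in
such a member.

Replace the clauses containing $\bar z$ by an independent copy, and call the
resulting set $S'$. On $\bar z$ this changes only the score, by at most $C_f$
times the number of old and new clauses. Apply \eqref{eq:score}, using as
reference the system in which these clauses are deleted. That system has a
nonempty set $S$ with probability $O(\pp\{S\ne\emptyset\})$, because $d=0$ with
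probability bounded away from zero. Thus, up to an error of
$O(t)\,\pp\{S\ne\emptyset\}$, the set $S'\cap\bar z$ has the property
$\mathcal P$ and is emptied by $\cB$. Given $z$, the clauses $\cB$ are independent
of $S'$. Applying \eqref{eq:stab} to the test $\bar z$, separately for each block,
proves \eqref{eq:flip}.

We draw two conclusions from \eqref{eq:flip}. The first is that
\begin{equation}\label{eq:L1}
\EQ|b_1-b_2|\le\epsilon(\zeta)\,\beta,\qquad\text{where }\epsilon(\zeta)\to0
\text{ as }\zeta\to0 .
\end{equation}
To prove it, let $p_m(S)$ be the probability that the conjunction of $m$ random
literals from each block empties $S$. Adding these literals one at a time and
using \eqref{eq:stab} gives $\EQ p_m\le m\beta+o(1)$. In the same way, the cases
with $d>m$ contribute at most $\E[d;d>m]\,\beta+o(1)$ to $\EQ\chi$.

If $d\le m$ clauses empty $S$, then so does the conjunction of their first
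literals, and so does the conjunction of their second literals. These two events
are independent given $d$ and the sets from which the clauses are drawn. So the
cases with $d\le m$ contribute at most $p_m(S)^2$ to $\chi(S)$. For $0<\eta<1$,
apply \eqref{eq:flip} to the property $\{p_m<\eta\}$. This gives
\[
\EQ\big[|b_1-b_2|;\,p_m<\eta\big]\le
4\big(\eta m+\E[d;d>m]\big)\beta+O(\zeta\beta).
\]
By H\"older's inequality, Markov's inequality and \eqref{eq:gap},
\[
\EQ\big[|b_1-b_2|;\,p_m\ge\eta\big]\le(4^k\zeta\beta)^{1/k}\,(2m\beta/\eta)^{1-1/k}.
\]
Taking $m$ large, then $\eta$ small, then $\zeta$ small proves \eqref{eq:L1}.

The second conclusion is that
\begin{equation}\label{eq:single}
\qq\{b_2>0.7\}\ge\frac{\beta}{7k}\qquad\text{if }a<1 .
\end{equation}
Let $b_*=\max(b_1,b_2)$. Apply \eqref{eq:flip} to the property of being nonempty,
add the $d$ clauses one at a time, and use \eqref{eq:stab}. We get
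\[
\beta\le3k\,\EQ b_*^{k-1}+O(\zeta\beta)
\le6k\,(0.8)^{k-2}\beta+3k\,\qq\{b_*>0.8\}+O(\zeta\beta).
\]
So $\qq\{b_*>0.8\}\ge\beta/(6k)$. By \eqref{eq:gap},
$\qq\{|b_1-b_2|>0.1\}=O(\zeta\beta)$, and \eqref{eq:single} follows.

\medskip\noindent\emph{Step 4: the two blocks have the same local statistics.}
Consider a test $\Psi$ that is an increasing function of its literals. If $z$ is
one of them, write $\Psi=\Psi_0\vee(\Psi_1\wedge z)$, where $\Psi_0$ and $\Psi_1$
do not involve $z$. Then $S\cap\Psi$ is empty exactly when $S\cap\Psi_0$ is empty
and $z$ is false on all of $S\cap\Psi_1$. Given $S$, moving $z$ to the other block
changes the probability of this event by at most
\[
\E_{\Psi_1}\big|b_1(S\cap\Psi_1)-b_2(S\cap\Psi_1)\big| .
\]
By \eqref{eq:stab} and \eqref{eq:L1}, the probability that $\Psi$ empties $S$
does not depend on the blocks of its literals, up to an error
$O(\epsilon(\zeta)+\zeta)\,\beta$ in $L^1(\qq)$.

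Let $T\in\mathcal T$ have $J$ interior variables, and let $g$ be one of the
finitely many values of $f$. Define $X_i=X_i(T,g)$ as the fraction of variables
$x$ of block $i$ such that:
\begin{itemize}
\item the $r$-ball of $x$ in $G_i$ has type $T$;
\item its interior meets no extra clause and no constraint of the perturbation;
\item $\max_{\sigma\in S}f(x,G_i,\sigma^i)=g$.
\end{itemize}
Let $\iota_i$ be the fraction of block $i$ that occurs in no constraint at all. We
claim that
\begin{equation}\label{eq:Xi}
\EQ\,\Xi=O(\epsilon(\zeta)+\zeta)\,\beta,\qquad\text{where }\quad
\Xi=\sum_{T,g}\big(X_1\iota_2^J-X_2\iota_1^J\big)^2 .
\end{equation}

Fix $T$ and $g$. For $i,l\in\{1,2\}$, attach two copies of $T$ to $S$, with new
interior variables and with independent uniform outer literals from blocks $i$
and $l$ respectively. Let $P_{il}(S)$ be the probability that some member of $S$
extends to both copies and that, over all such extensions, the maximum of $f$ at
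each root is $g$.

Up to $O(1/n)$, the product $X_iX_l$ counts pairs of balls with no common clause
or interior variable. Apply Mecke's formula to the clauses of such a pair. Before
these clauses are inserted, the interior variables must occur in no constraint.
This gives a factor $\iota_i^J\iota_l^J$. The outer literals are uniform, up to
coincidences of probability $o(1)$.

The insertion changes $\iota_1$ and $\iota_2$ by $O(1/n)$. Together with any change
of the interior values, it changes the score by $O(1)$, and by \eqref{eq:score} we
may ignore this at a cost $O(t)$. Consequently
\[
\EQ\big[X_i\,\iota_{3-i}^J\;X_l\,\iota_{3-l}^J\big]
=c_T^2\ \EQ\big[(\iota_1\iota_2)^{2J}P_{il}(S)\big]+O(\zeta\beta).
\]
Here $c_T$ depends only on $T$ and $\alpha-\delta$, so it is the same for both
blocks.

The event defining $P_{il}$ is a Boolean combination of events
$\{S\cap\Psi=\emptyset\}$ with $\Psi$ increasing in the outer literals. Such
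events are closed under intersection. Hence $P_{il}$ is a fixed linear combination
of their probabilities. By the start of this step, the four functions $P_{il}$
agree up to $O(\epsilon(\zeta)+\zeta)\,\beta$ in $L^1(\qq)$. Expanding the square
proves \eqref{eq:Xi}.

\medskip\noindent\emph{Step 5: the contradiction.}
The following three events have $\qq$-probability $1-o(1)$.

(a) \emph{Both base formulas satisfy (S1)--(S3), Lemma \ref{lem:first}(i) and the
conclusion of Theorem \ref{thm:local}.} Let $c$ be the exponent with which failure
is negligible at density $\alpha$; it does not depend on $\delta$. The law of a
base formula is at most $e^{\delta n}$ times that of $G(n,\alpha)$. By
\eqref{eq:crit}, failure has $\qq$-probability at most
$e^{n(2\delta+y-c+o(1))}$.

(b) \emph{There are at most $5\delta n$ extra clauses and $O(\sqrt n)$ tests.}
This follows from Harris' inequality.

(c) \emph{We have $\xi\le\e n$.} The proof of the upper bound in \eqref{eq:Phi},
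together with \eqref{eq:crit}, gives
$\qq\{\xi>\e n\}\le e^{n(\omega(y)-\zeta y\e+o(1))}$. Now use \eqref{eq:omega}.

Let $\mathcal E$ be the event that (a)--(c) hold and that the projection of $S$ on
block 2 lies in one cluster of $G_2$. Given (a), the last condition holds whenever
$a\ge1$ or $b_2>0.7$. By \eqref{eq:single}, $\qq(\mathcal E)\ge\beta/(8k)$.

Suppose that $\mathcal E$ holds. If $\delta$ is small enough, (S1)--(S3) and (b)
give
\[
\iota_i\ge e^{-k\alpha}/4,\qquad 1-2\e\le\sum_{T,g}X_i\le1 .
\]
Every member of $S$ has score at most $\e n$. Using Theorem \ref{thm:local}(ii) in
block 2, we obtain
\[
\sum_{T,g}gX_1\ge s_1-5\e,\qquad \sum_{T,g}gX_2\le s_2+4\e .
\]
Hence $\sum g(X_1-X_2)\ge11\e$.

If $\iota_1\le\iota_2$, then $X_1\le X_2+O(\sqrt\Xi)$ for all $T$ and $g$, so this
sum is at most $O(\sqrt\Xi)$. If $\iota_1\ge\iota_2$, then
$X_2\le X_1+O(\sqrt\Xi)$ for all $T$ and $g$. Since $0\le g\le1$, the sum is then
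at most $\sum(X_1-X_2)+O(\sqrt\Xi)\le2\e+O(\sqrt\Xi)$.

In either case $\Xi\ge c_1$ on $\mathcal E$, for a constant $c_1>0$ that does not
depend on $\zeta$, $y$ or $n$. Thus $\EQ\,\Xi\ge c_1\beta/(8k)$. For small $\zeta$
this contradicts \eqref{eq:Xi}. \qed

\subsection{Proofs of Theorem \ref{thm:main}, Theorem \ref{thm:clusters} and the
corollaries}\label{sec:final}

\begin{proof}[Proof of Theorem \ref{thm:clusters}]
For $\alpha\ge\as$, define
\[
\phi(\alpha)=\inf\big\{s:\ \{Z(G)\ge e^{ns}\}\text{ is negligible}\big\}.
\]
Then the event $\{Z(G)\ge e^{n(\phi(\alpha)+\e)}\}$ is negligible.

We show that, for $s'<\phi(\alpha)$, the event $\{Z(G)\ge e^{ns'}\}$ has
probability $e^{-nI(\alpha)+o(n)}$ along \emph{all} $n$. Take
$s\in(s',\phi(\alpha))$ and $0<\eta<s-s'$. There is $n_0$ such that
\[
\pp\{Z(G(n_0,\alpha))\ge e^{n_0s}\}\ge e^{-n_0(I(\alpha)+\eta)} .
\]
Split $n$ into blocks of size $n_0$ and one smaller block, and apply Lemma
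\ref{lem:interp} with $x=e^{-ns}$. For some $c>0$,
\[
c\,e^{-n(I(\alpha)+\eta)}\le\E\big[1-e^{-xZ(G)}\big]
\le\pp\{Z(G)\ge e^{ns'}\}+e^{-n(I(\alpha)+s-s')} .
\]
Since $\eta$ can be arbitrarily small, the assertion follows.

By Theorem \ref{thm:few}, the event that some cluster has size at least
$e^{n(\phi(\alpha)-\e/2)}$ also has probability $e^{-nI(\alpha)+o(n)}$ along all
$n$. By Theorem \ref{thm:coex}, the event that some cluster has size at most
$e^{n(\phi(\alpha)-\e)}$ is negligible. Together with Theorem \ref{thm:few}, this
proves the statement for $G(n,\alpha)$.

On formulas with at most $3\alpha n$ clauses, the likelihood ratio between
$G(n,\alpha')$ and $G(n,\alpha)$ is $e^{O(|\alpha'-\alpha|n)}$. Larger formulas
are exponentially unlikely given satisfiability, by Harris' inequality. Hence the
statement, with the same $\phi(\alpha)$ and $\e$, holds uniformly for $\alpha'$ in
a neighborhood of $\alpha$.

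Finally, delete from $G$ the clauses that repeat a variable. This can only
increase the probability of satisfiability. The resulting formula also has the law
of $G$ conditioned on an event of probability bounded away from zero. So the
exponential bounds, and the rate $I$, carry over to a Poisson number of uniform
clauses from $C_k(n)$. Merging duplicate clauses gives $F(n,\alpha)$, after a
change of $O(1/n)$ in the density.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By (B), the limit $\phi(\alpha)$ exists for all $\alpha<\as$ outside a countable
set, and it is nonincreasing. Let $\alpha,\alpha_1,\alpha_2$ be such densities,
with
\[
\alpha^{-1/(k-1)}=p\,\alpha_1^{-1/(k-1)}+(1-p)\,\alpha_2^{-1/(k-1)},\qquad 0<p<1 .
\]
Put $s=p\phi(\alpha_1)+(1-p)\phi(\alpha_2)$. Take two blocks of sizes
$\lfloor pn\rfloor$ and $n-\lfloor pn\rfloor$, carrying Poisson formulas of
densities $\alpha_1$ and $\alpha_2$. With probability bounded away from zero, no
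clause repeats a variable and the union has at least $e^{n(s-\e)}$ solutions.

By Lemma \ref{lem:interp} with $x=e^{-n(s-\e)}$, the event $\{Z\ge e^{n(s-2\e)}\}$
has probability bounded away from zero for $G(n,\alpha+O(1/n))$, and hence for
$F(n,\alpha)$. So $\phi(\alpha)\ge s$. Thus $\phi$ is concave in
$\alpha^{-1/(k-1)}$ on a dense set, and it extends continuously to $(0,\as)$.
Monotonicity of $Z$ then gives convergence at the remaining densities.

For $\alpha\ge\as$, \eqref{eq:main} follows from Theorem \ref{thm:clusters}. The
uniformity in $\alpha'$ established in its proof shows that $\phi$ is continuous at
every $\alpha\ge\as$, including from the left at $\as$. Counting isolated
variables gives $\phi(\alpha)\ge e^{-k\alpha}\log2$. This yields positivity, and
continuity at zero.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:last}]
Fix $\e>0$. A Poisson variable with mean $m$ equals $m$ with probability of order
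$m^{-1/2}$. So the uniform version of Theorem \ref{thm:clusters} at $\as$ gives
$\delta,c>0$ such that, for large $n$ and $|m/n-\as|\le\delta$,
\[
\pp\Big\{Z(F_m)\ge1,\ \Big|\frac1n\log Z(F_m)-\phi(\as)\Big|>\e\Big\}\le e^{-cn}.
\]
After decreasing $\delta$ if necessary, a union bound and the continuity of $\phi$
handle all these $m$. For $m\le(\as-\delta)n$, uniform convergence follows from
Theorem \ref{thm:main} on a finite grid of densities, by monotonicity and
continuity. Finally, $H_n/n\to\as$ in probability by (A).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fixed}]
For $r<\as$, use Corollary \ref{cor:last}. For $r\ge\as$, let $M$ be Poisson with
mean $\alpha n$, and condition on $F_M$ being satisfiable. Then
\[
\frac1n\log\E\big[e^{sM}\,\big|\,Z(F_M)\ge1\big]\longrightarrow
\alpha(e^s-1)-I(\alpha e^s)+I(\alpha).
\]
The limit is convex in $s$, so its derivative can only jump upwards. By the
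convexity of $I$ in Lemma \ref{lem:rate}, it can only jump downwards. Hence $I$ is
continuously differentiable, and under the conditioning $M/n$ converges in
probability to $\alpha(1-I'(\alpha))$.

This function of $\alpha$ is continuous, equals $\as$ at $\as$, and tends to
infinity. Choose $\alpha\ge\as$ at which it equals $r$. The conditional
probabilities of $\{M=m+1\}$ and $\{M=m\}$ have a ratio between
$(1-2^{-k})\alpha n/(m+1)$ and $\alpha n/(m+1)$. It follows that
$\{M=\lfloor rn\rfloor\}$ has conditional probability $e^{-o(n)}$. The exponential
bound of Theorem \ref{thm:clusters} survives this further conditioning, and the
limit is $\phi(\alpha)$.
\end{proof}

\end{document}
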